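\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\Rew}{\mathtt{REW}}
\newcommand{\RCB}{\texttt{RCB}}
\newcommand{\Alg}{\texttt{PacedExp4}}
\newcommand{\ME}{\texttt{MixtureElimination}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof for Resourceful Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the regret guarantee of \citet{BLS} for contextual bandits with resource constraints. It covers every budget and every finite policy set, and it gives a stronger bound with explicit constants. We run exponential weights on policies and on resources, and we tune one scalar, the weight of the reward in the Lagrangian, by gradient descent. The guarantee is the sum of three regret inequalities, each proved in a few lines. No concentration inequality, minimax theorem or estimation phase is needed.
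\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner repeatedly sees a context, picks an action, and observes the reward of that action alone. Often an action also uses up something scarce, such as an advertiser's money or a seller's stock. \citet{BLS} modeled this as \emph{resourceful contextual bandits} (\RCB), now also called contextual bandits with knapsacks.

\paragraph{The model.}
There are $K$ actions, $T$ rounds and $d$ resources, one of which is time. Each resource has a budget, and $B$ is the smallest one. Contexts, rewards and consumptions are i.i.d.\ across rounds, and play ends when a budget is exceeded. The benchmark knows the distribution, but must commit before each round to a policy from a given finite set $\Pi$. Its expected total reward is $\OPT=\OPT(\Pi)$, and the learner's is $\Rew$. The main theorem of \citet{BLS} is that, on every instance, one can achieve
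\begin{equation}\label{eq:BLS}
\Rew\;\ge\;\OPT-O\!\left(1+\tfrac{\OPT}{B}\right)\sqrt{dKT\log(dKT|\Pi|)}.
\end{equation}

\paragraph{Our contributions: main proof.}
We obtain \eqref{eq:BLS} from a simpler algorithm, \Alg.

\begin{theorem}\label{thm:main}
For every \RCB{} instance and every finite policy set $\Pi$, algorithm \Alg{} achieves
\[
\Rew\;\ge\;\OPT-\max\!\left(1,\tfrac{\OPT}{B}\right)
\left(\sqrt{8KT\ln(|\Pi|+1)}+\sqrt{2T\ln d}+\sqrt T+2\right).
\]
\end{theorem}

This implies \eqref{eq:BLS}, and removes from it both the factor $\sqrt d$ and the $\log T$ term. The algorithm is told neither $\OPT$ nor the distribution of contexts. The proof uses no outside results.

\paragraph{Our contributions: the original algorithm.}
\citet{BLS} state \eqref{eq:BLS} for their own algorithm, \ME. For readers interested in that particular algorithm, we also give it a short analysis, which is independent of Theorem~\ref{thm:main}.

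\begin{theorem}\label{thm:ME}
\ME{} achieves \eqref{eq:BLS} on every instance, provided that its noise probability is computed from the current round instead of the horizon, and its estimates are capped at $1$.
\end{theorem}

The two changes repair a flaw: as originally specified, the confidence region can lose the true parameters with constant probability. Appendix~\ref{app:ME} gives an example. We make no regret claim for the uncorrected version.

\paragraph{Discussion: the main challenge.}
A known way to handle budgets is to give an adversarial bandit algorithm the payoff $\theta r-\ip{\lambda}{c}$. Here $r$ is the reward, $c$ is the consumption vector, and $\lambda$ is a distribution over resources chosen by a second learner. For a fixed $\theta\in(0,1]$ this earns $\min(\OPT,B/\theta)-R/\theta$, where $R$ is the combined regret of the two learners. The best weight is therefore $\theta^*=\min(1,B/\OPT)$, which is unknown. The safe choice $\theta=B/T$ replaces $\OPT/B$ by $T/B$ in the regret, and the bound becomes vacuous when $\OPT\le B\le T^{3/4}$.

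We let $\theta$ vary with time. The analysis then asks only that $\theta_t$ have low regret against $\theta^*$ on the linear losses $\theta\mapsto\theta\,(r_t-\OPT/T)$. These losses still involve $\OPT$. However, we can replace $\OPT$ by $B/\theta_t$, the value for which the current weight would be the right one, because \emph{the resulting error always has the favorable sign}. This observation (Lemma~\ref{lm:theta}) is the only step of the proof that is not standard.

\paragraph{Organization of the paper.}
Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:prelims}--\ref{sec:analysis} contain the model, the algorithm and the whole proof of Theorem~\ref{thm:main}. Section~\ref{sec:conclusions} concludes. Theorem~\ref{thm:ME} is proved in Appendix~\ref{app:ME}.

\section{Related work}\label{sec:related}

We know of two earlier proofs of \eqref{eq:BLS} for all budgets. \citet{BLS} combine policy elimination \citep{Dudik} with bandits with knapsacks \citep{BKS}. They use compactness and a minimax theorem to find exploration distributions, martingale concentration to build confidence regions, and a sensitivity analysis of the LP value. \citet{ADL} extend the algorithm of \citet{Monster}. They estimate $\OPT/B$ in a phase of uniform exploration, solve a variance-constrained program in each epoch, and compare empirical with true regret by induction over epochs. They were the first to remove the factor $\sqrt d$ and the need to know the context distribution. Their algorithm is also oracle-efficient and their bound holds with high probability; we claim neither property.

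The closest algorithm to ours is \texttt{LagrangeBwK} of \citet{ISSS}, which plays a bandit algorithm against a learner over resources. Its analysis is simple, but its regret for \RCB{} is $\tilde O\big(\frac TB\sqrt{KT\log|\Pi|}\big)$, which does not imply \eqref{eq:BLS}. Up to rescaling and the choice of subroutine, it is our algorithm with $\theta_t$ frozen at $B/T$. Our way of adding regret bounds at the stopping time follows \citet{AD}, \citet{BLM} and \citet{CCK}.

It is well known that $\OPT/B$ is the right scale for the Lagrange multipliers. \citet{KS} set the scale using the value of $\OPT$, while \citet{AD} and \citet{Han} estimate it in a preliminary phase. \citet{Chzhen} and \citet{GuoLiu} avoid such a phase, but they assume confidence bounds on the expected outcome of each context-action pair. These are not available with an arbitrary policy set.

Our three learners are EXP4 \citep{Auer}, in the loss form presented by \citet{BCB}; Hedge \citep{FS}; and online gradient descent \citep{Zinkevich}. The last one runs on the functions $\theta\mapsto\theta r_t-\frac BT\ln\theta$. Functions of this form appear in the dual of the Eisenberg--Gale program, where the minimizers are known as pacing multipliers \citep{Conitzer}, and \citet{GKP} minimize them online to compute market equilibria. We have not seen them used to learn the scale of the Lagrangian in bandits with knapsacks.

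\section{Problem formulation and preliminaries}\label{sec:prelims}

In round $t$, nature draws a context $x_t$ and, for each of the $K$ actions $a$, a reward $r_t(a)\in[0,1]$ and a consumption vector $c_t(a)\in[0,1]^d$. These draws are i.i.d.\ across rounds, with arbitrary correlations within a round. The learner sees $x_t$, picks $a_t$, and observes $r_t=r_t(a_t)$ and $c_t=c_t(a_t)$. The $d\ge2$ resources include time. A \emph{null action} earns nothing and consumes only time.

\paragraph{Uniform budgets.}
Divide the consumption of each resource $i$ by $B_i/B$, where $B_i$ is its budget. Then all budgets equal $B$, consumptions stay in $[0,1]$, and every action consumes time at the rate
\[
b=B/T\in(0,1].
\]

\paragraph{Stopping.}
Let $\tau$ be the last round played: the first round in which a budget is exceeded, or $T$ if there is none. The reward of a round that exceeds a budget is forfeited, so the total reward lies between $\sum_{t\le\tau}r_t-1$ and $\sum_{t\le\tau}r_t$. Since time is a resource, every algorithm satisfies
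\begin{equation}\label{eq:stop}
B\;\le\;\max_i\sum_{t\le\tau}c_{t,i}\;\le\;B+1 .
\end{equation}
Let $\E_t$ denote expectation given the history before round $t$. That history determines whether $t\le\tau$. Hence $\E\sum_{t\le\tau}X_t=\E\sum_{t\le\tau}\E_t[X_t]$ for any nonnegative random variables $X_t$.

\paragraph{Notation.}
A policy maps contexts to actions. Let $\Pi_0$ be $\Pi$ together with one extra \emph{null policy}, which always plays the null action, and let $N=|\Pi|+1$. For a policy $\pi$, write $r(\pi)=\E[r_t(\pi(x_t))]$ and $c(\pi)=\E[c_t(\pi(x_t))]$. Extend both linearly to distributions $P$ over $\Pi_0$, and let $P(a|x)=\sum_{\pi:\,\pi(x)=a}P(\pi)$.

\subsection{The benchmark}

\begin{lemma}\label{lm:benchmark}
Some distribution $P^*$ over $\Pi_0$ has $r(P^*)\ge\OPT/T$ and $c_i(P^*)\le b+1/T$ for every $i$.
\end{lemma}

\begin{proof}
Let $n(\pi)$ be the expected number of rounds, including the last, in which the benchmark commits to $\pi$. Give each $\pi\in\Pi$ mass $n(\pi)/T$, and give the remaining mass to the null policy. Each commitment is independent of that round's draw. So $T\,r(P^*)$ equals the benchmark's value of $\E\sum_{t\le\tau}r_t$, which is at least $\OPT$. In the same way, \eqref{eq:stop} gives $T\,c_i(P^*)\le B+1$ for each resource other than time. For time, $c_i(P^*)=b$.
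\end{proof}

\subsection{Exponential weights}

We use the following textbook inequality twice.

\begin{lemma}\label{lm:EW}
Let $y_1,\dots,y_n\in[0,\infty)^m$ and $\eta>0$. Define distributions $p_t(j)\propto\exp(-\eta\sum_{s<t}y_s(j))$. Then, for every distribution $p$,
\[
\sum_{t\le n}\ip{p_t-p}{y_t}\;\le\;\frac{\ln m}{\eta}+\frac\eta2\sum_{t\le n}\ip{p_t}{y_t^2},
\]
where the square is taken coordinatewise.
\end{lemma}

\begin{proof}
Let $W_t=\sum_j\exp(-\eta\sum_{s<t}y_s(j))$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and $\ln u\le u-1$,
\[
\ln(W_{t+1}/W_t)\le-\eta\ip{p_t}{y_t}+\tfrac{\eta^2}{2}\ip{p_t}{y_t^2}.
\]
Sum over $t$, and use $W_1=m$ and $\ln W_{n+1}\ge-\eta\sum_{t\le n}\ip{p}{y_t}$.
\end{proof}

\section{The algorithm: \Alg}\label{sec:algorithm}

The algorithm keeps a distribution $P_t$ over $\Pi_0$, a distribution $\lambda_t$ over resources, and a reward weight $\theta_t\in[b,1]$. The loss of action $a$ in round $t$ is
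\[
\ell_t(a)=1-\theta_t\,r_t(a)+\ip{\lambda_t}{c_t(a)}\;\in[0,2].
\]
Set $\theta_1=1$, $\eta=\sqrt{\ln N/(2KT)}$ and $\gamma=\sqrt{2\ln d/T}$. In each round $t$, until play ends:

\begin{enumerate}
\item \emph{Compute weights.} Let
$P_t(\pi)\propto\exp\big(-\eta\sum_{s<t}\hat\ell_s(\pi)\big)$ and
$\lambda_t(i)\propto\exp\big(\gamma\sum_{s<t}c_{s,i}\big)$.
\item \emph{Play.} Observe $x_t$, draw $a_t\sim P_t(\cdot|x_t)$, and observe $r_t$ and $c_t$.
\item \emph{Estimate losses.} For each $\pi\in\Pi_0$, let
$\hat\ell_t(\pi)=\ell_t(a_t)\,\mathbf 1\{\pi(x_t)=a_t\}\,/\,P_t(a_t|x_t)$.
\item \emph{Adjust the reward weight.} Let $\theta_{t+1}$ be the point of $[b,1]$ nearest to
$\theta_t-(r_t-b/\theta_t)/\sqrt T$.
\end{enumerate}

\section{Regret analysis: proof of Theorem~\ref{thm:main}}\label{sec:analysis}

The analysis uses two numbers that the algorithm does not know:
\[
\rho=\OPT/T\in[0,1],\qquad \theta^*=b/\max(b,\rho)\in[b,1].
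\]
We prove one inequality for each of the three learners and then chain them.

\begin{lemma}[reward weight]\label{lm:theta}
In every execution,
$\;\theta^*\sum_{t\le\tau}(r_t-\rho)\ge\sum_{t\le\tau}\theta_t(r_t-\rho)-\sqrt T$.
\end{lemma}

\begin{proof}
Let $g_t=r_t-b/\theta_t\in[-1,1]$. If $\theta_t>\theta^*$, then $\theta^*<1$, so $\rho=b/\theta^*>b/\theta_t$. If $\theta_t\le\theta^*$, then $\rho\le b/\theta^*\le b/\theta_t$. In both cases,
\[
(\theta_t-\theta^*)(r_t-\rho)\;\le\;(\theta_t-\theta^*)\,g_t .
\]
Projecting onto $[b,1]$ does not increase the distance to $\theta^*$, so
\[
(\theta_{t+1}-\theta^*)^2\;\le\;(\theta_t-\theta^*)^2-\tfrac{2}{\sqrt T}(\theta_t-\theta^*)\,g_t+\tfrac1T .
\]
Summing over $t$ gives $\sum_{t\le\tau}(\theta_t-\theta^*)\,g_t\le\frac{\sqrt T}{2}(1+\tau/T)\le\sqrt T$.
\end{proof}

\begin{lemma}[policies]\label{lm:policies}
$\;\E\sum_{t\le\tau}\theta_t(r_t-\rho)\ge\E\sum_{t\le\tau}\big(\ip{\lambda_t}{c_t}-b\big)-\sqrt{8KT\ln N}-1$.
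\end{lemma}

\begin{proof}
By the definition of $\hat\ell_t$,
\[
\ip{P_t}{\hat\ell_t}=1-\theta_tr_t+\ip{\lambda_t}{c_t},
\qquad
\E_t\ip{P_t}{\hat\ell_t^{\,2}}\le\E_t\!\left[\frac{4}{P_t(a_t|x_t)}\right]\le4K .
\]
Since $P_t$ has full support, $\hat\ell_t(\pi)$ is an unbiased estimate of $\ell_t(\pi(x_t))$. Moreover, $\theta_t$ and $\lambda_t$ are fixed before round $t$. So the distribution $P^*$ of Lemma~\ref{lm:benchmark} satisfies
\[
\E_t\ip{P^*}{\hat\ell_t}=1-\theta_t\,r(P^*)+\ip{\lambda_t}{c(P^*)}\le1-\theta_t\rho+b+\tfrac1T .
\]
Apply Lemma~\ref{lm:EW} with $y_t=\hat\ell_t$, $n=\tau$ and $p=P^*$, and take expectations:
\[
\E\sum_{t\le\tau}\Big(\ip{\lambda_t}{c_t}-b-\theta_t(r_t-\rho)-\tfrac1T\Big)
\le\frac{\ln N}{\eta}+2\eta KT=\sqrt{8KT\ln N}.\qedhere
\]
\end{proof}

\begin{lemma}[resources]\label{lm:resources}
In every execution,
$\;\sum_{t\le\tau}\big(\ip{\lambda_t}{c_t}-b\big)\ge b\,(T-\tau)-\sqrt{2T\ln d}$.
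\end{lemma}

\begin{proof}
By \eqref{eq:stop}, some resource $i$ has $\sum_{t\le\tau}c_{t,i}\ge B=bT$. Apply Lemma~\ref{lm:EW} with rate $\gamma$, with $y_t(j)=1-c_{t,j}$, and with $p$ concentrated on $i$. This gives
$\sum_{t\le\tau}(c_{t,i}-\ip{\lambda_t}{c_t})\le(\ln d)/\gamma+\gamma T/2=\sqrt{2T\ln d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R=\sqrt{8KT\ln N}+\sqrt{2T\ln d}+\sqrt T+1$. Chaining the three lemmas,
\[
\theta^*\;\E\sum_{t\le\tau}(r_t-\rho)\;\ge\;b\;\E[T-\tau]-R .
\]
Divide by $\theta^*$ and use $b/\theta^*\ge\rho$:
\[
\E\sum_{t\le\tau}r_t\;\ge\;\rho\,\E[\tau]+\rho\,\E[T-\tau]-R/\theta^*
\;=\;\OPT-\max\!\left(1,\tfrac{\OPT}{B}\right)R .
\]
Forfeiting the last round costs at most $1$.
\end{proof}

\paragraph{The LP benchmark.}
\citet{BLS} also bound regret against $\OPT_{\mathtt{LP}}$, the largest value of $s\,r(P)$ over distributions $P$ and reals $s\ge0$ with $s\,c_i(P)\le B$ for all $i$. Our proof uses $\OPT$ only through Lemma~\ref{lm:benchmark}. That lemma holds for $\OPT_{\mathtt{LP}}$ too: the time constraint forces $s\le T$, so we can give weight $s/T$ to the optimal $P$ and the rest to the null policy. Hence Theorem~\ref{thm:main} also holds with $\OPT_{\mathtt{LP}}$ in place of $\OPT$.

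\section{Conclusions and open questions}\label{sec:conclusions}

One gradient step per round is enough to take the Lagrangian method from the factor $T/B$ to the factor $1+\OPT/B$. The analysis never has to show that $\theta_t$ approaches $\theta^*$, which is why it needs no estimates.

Like EXP4, the algorithm spends time linear in $|\Pi|$ per round. Does the oracle-efficient guarantee of \citet{ADL} have an equally short proof? It would also be interesting to know whether the same step, combined with learners whose regret scales with their total payoff, recovers the sharper non-contextual bounds of \citet{BKS}.

\appendix

\section{The original algorithm: proof of Theorem~\ref{thm:ME}}\label{app:ME}

Nothing in this appendix is needed for Theorem~\ref{thm:main}. Step~2 below follows \citet{BLS}. Step~1 replaces their compactness and minimax arguments with a logarithmic potential like that of \citet{Monster}. Step~3 replaces their analysis of the LP value with linear inequalities, using a scaling argument that also appears in \citet{ADL}.

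\paragraph{The algorithm.}
A \emph{tuple} $\mu$ assigns to each $\pi\in\Pi_0$ candidate values $r(\pi,\mu)$ and $c_i(\pi,\mu)$ in $[0,1]$, and agrees with the known values for time and for the null policy. A distribution is \emph{LP-perfect} for $\mu$ if it has at most $d$ policies in its support and maximizes $r(P,\mu)$ subject to $c_i(P,\mu)\le b$ for all $i$. Any optimal vertex qualifies, since the time constraint holds automatically.

Let $L=\ln(dKTN)$, let $C\ge2$ be a large absolute constant, and let $I_1$ be the set of all tuples. In round $t$, let $\Delta_t$ be the set of distributions that are LP-perfect for some $\mu\in I_t$, and let $F_t$ be its convex hull. Put
\[
\alpha_{\pi,t}=\sup_{P\in F_t}P(\pi),\qquad
q_t=\min\big(\tfrac12,\sqrt{KL/t}\,\big),\qquad
P'(a|x)=(1-q_t)P(a|x)+q_t/K .
\]
The algorithm picks any $P_t\in F_t$ such that
\begin{equation}\label{eq:balance}
\alpha_{\pi,t}\;\E_x\big[1/P_t'(\pi(x)|x)\big]\le2K\qquad\text{for all }\pi,
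\end{equation}
and plays $a_t\sim P_t'(\cdot|x_t)$. For each $\pi$, it averages the vectors $(r_s,c_s)\,\mathbf 1\{\pi(x_s)=a_s\}/P_s'(a_s|x_s)$ over $s\le t$ and caps each coordinate at $1$. The set $I_{t+1}$ consists of the tuples in $I_t$ that lie within
\[
w_{\pi,t}=C\sqrt{KL/(t\,\alpha_{\pi,t})}
\]
of these estimates, for every policy and coordinate. (If there are none, let $I_{t+1}=I_t$.) For the analysis, we let this process run for all $T$ rounds regardless of the budgets.

\paragraph{Step 1: condition \eqref{eq:balance} can be met.}
Let $P$ maximize $\E_x\sum_a\ln P'(a|x)$ over the closure of $F_t$. The derivative toward any $Q\in F_t$ is nonpositive, which means $\E_x\sum_aQ'(a|x)/P'(a|x)\le K$. Keep only the term $a=\pi(x)$, use $Q'(\pi(x)|x)\ge Q(\pi)/2+q_t/K$, and take the supremum over $Q$. This shows that $P$ satisfies \eqref{eq:balance} strictly. By continuity, so do nearby points of $F_t$.

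\paragraph{Step 2: the estimates are accurate.}
We use Freedman's inequality in the following form \citep{BS}. If $X_1,\dots,X_t$ are martingale differences with $|X_s|\le M$ and total conditional variance $V$, then with probability at least $1-\delta$,
\[
\textstyle\sum_{s\le t}X_s\le\sqrt{4V\ln(t/\delta)+5M^2\ln^2(t/\delta)} .
\]
Apply it to the estimation errors for one policy and one coordinate. We may take $M=K/q_t$. Since $\alpha_{\pi,s}$ is nonincreasing in $s$, \eqref{eq:balance} gives $V\le2Kt/\alpha_{\pi,t}$. Take $\delta=1/(2(d+1)NT^2)$, so that $\ln(t/\delta)=O(L)$.

If $t\ge4KL$, then $ML=\sqrt{KtL}$, so the bound is at most $t\,w_{\pi,t}$ for large $C$. If $t<4KL$, then $w_{\pi,t}\ge1$, so a capped estimate is always close enough. By a union bound over rounds, policies, coordinates and signs, with probability at least $1-1/T$ all estimates are within $w_{\pi,t}$ of the truth. Assume this event. Then the true tuple lies in every $I_t$.

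Any $P\in\Delta_{t+1}\subseteq\Delta_t$ has $P(\pi)\le\alpha_{\pi,t}$ and support size at most $d$. Summing over its support and using Cauchy--Schwarz,
\[
\sum_\pi2P(\pi)\,w_{\pi,t}\le2C\sqrt{KL/t}\,\sum_\pi\sqrt{P(\pi)}\le2C\sqrt{dKL/t}=:\epsilon_{t+1}.
\]
Put $\epsilon_1=1$. Then, for all $P\in\Delta_t$ and $\mu\in I_t$, the values $r(P,\mu)$ and $c_i(P,\mu)$ are within $\epsilon_t$ of $r(P)$ and $c_i(P)$.

\paragraph{Step 3: every $P_t$ is nearly feasible and nearly optimal.}
Let $\rho_0=\frac{B}{B+1}\cdot\frac{\OPT}{T}$, and let $P^\circ\in\Delta_t$ be LP-perfect for the true tuple. Giving weight $B/(B+1)$ to the distribution of Lemma~\ref{lm:benchmark} and the rest to the null policy shows that $r(P^\circ)\ge\rho_0$.

Now let $P$ be LP-perfect for some $\mu\in I_t$. The mixture with weight $b/(b+\epsilon_t)$ on $P^\circ$ and the rest on the null policy is feasible for $\mu$. Therefore
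\[
r(P)\ge\frac{b}{b+\epsilon_t}(\rho_0-\epsilon_t)-\epsilon_t\ge\rho_0-\Big(2+\frac{\rho_0}{b}\Big)\epsilon_t,
\qquad c_i(P)\le b+\epsilon_t .
\]
These inequalities are linear in $P$, so they hold on all of $F_t$, and in particular for $P_t$.

\paragraph{Step 4: summing up.}
The noise changes each expected outcome by at most $q_t\le\epsilon_t$, and $\sum_{t\le T}\epsilon_t=O(\sqrt{dKTL})$. Combine this with the Azuma--Hoeffding inequality. For some fixed $S=O(\sqrt{dKTL})$, with overall probability at least $1-2/T$,
\[
\sum_{t\le n}r_t\ge\rho_0n-(1+\rho_0/b)\,S,
\qquad
\sum_{t\le n}c_{t,i}\le bn+S
\qquad\text{for all $n\le T$ and all $i$.}
\]
Thus no budget is exceeded in the first $n=\max(0,\lfloor T-S/b\rfloor)$ rounds, and those rounds earn at least $\rho_0T-(1+2\rho_0/b)S-1$. The failure event costs at most $2$ in expectation. Since $\rho_0T\ge\OPT-\OPT/B$ and $\rho_0/b\le\OPT/B$, this proves \eqref{eq:BLS}.\qed

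\paragraph{Why a correction is needed.}
The original algorithm uses uncapped estimates and a fixed noise probability $q_0=\tilde\Theta(\sqrt{K/T})$. For $t\ll T$, the term with $M$ in Freedman's inequality can then exceed the confidence radius. The following instance shows that this matters.

Let contexts be uniform on $\{1,\dots,m\}$, where $m=\lceil T^{1/4}\rceil$. Let the two non-null actions each earn $1/2$ and consume only time. Policy $\pi_j$, for $j\le m$, plays action $2$ on context $j$ and action $1$ elsewhere. While the true tuple survives, every $\alpha_{\pi_j,t}$ equals $1$, and the uniform distribution on these policies is a legal choice of $P_t$. Under this choice, action $2$ has probability $p=(1-q_0)/m+q_0/3=\Theta(T^{-1/4})$ in every context.

So, with constant probability, either the true tuple is lost earlier or action $2$ is played in some round $s\le1/(2p)$. In the second case, the reward estimate of $\pi_{x_s}$ is at least $1/(2ps)$, so its error is at least $1/(4ps)$. For large $T$ this exceeds the radius $O(\sqrt{(\log T)/s})$, and the true tuple is eliminated.

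\end{document}
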